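# Quantized Information Capacity of Discrete Synapses with Analog Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information stored by discrete, bounded synapses is usually computed by treating the response of the neuron as Gaussian and thresholding it. The capacity then saturates as the number of synaptic states grows. We determine the capacity of the exact, unthresholded response, optimized over all Markov learning rules, in the limit of many synapses at fixed rational sparseness. For $n$ independent synapses with $W=n^{\alpha}$ equidistant weights, and $2\alpha$ not an integer, the noiseless capacity tends to $\lfloor 2\alpha\rfloor/(8\ln 2)$ bits per synapse. This is an unbounded staircase with steps of 0.180 bits. We find the step at which Gaussian readout noise ends the staircase, and show that rules obeying detailed balance cannot pass the first step.

---

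Experiments suggest that synaptic strength changes in steps and stays within bounds [1, 2]. A synapse of this kind has to overwrite old memories to make room for new ones [3]. How well it can balance the two has been studied for multi-state synapses [4], for general Markov chains [5], and for synapses with interacting internal variables [6]. These studies describe a memory by its signal-to-noise ratio (SNR).

Barrett and van Rossum [7] proposed instead to add up, over all stored patterns, the Shannon information that the response of a neuron carries about whether a pattern was learned. They wrote down the exact mutual information, but evaluated it only after imposing a threshold and a Gaussian approximation, which makes it a function of the SNR again. They found that capacity first grows with the number of states and then saturates. With the same readout, soft-bound plasticity stores $1/(4\pi\ln2)\approx0.115$ bits per synapse, which has been argued to be the likely maximum [8].

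Does the exact information saturate too? One might expect so, since the response is a sum of many independent terms. But the central limit theorem describes only the coarse shape of a sum, and a sum of discrete weights can also hold information in its lower digits. Here we show that each usable digit is worth the same fixed amount, count the usable digits, and prove that no learning rule does better.

The model is that of Ref. [7], with optional readout noise. A neuron has $n$ independent synapses and learns one random pattern per time step. Each input is independently high with probability $p$ and low with probability $q=1-p$, where $p\in(0,1)$ is a fixed rational number. We scale the two values to $x=\sqrt{q/p}$ and $x=-\sqrt{p/q}$, so that $\mathbb E x=0$ and $\mathbb E x^2=1$. A synapse in state $i\in\{1,\dots,W\}$ has weight $w_i=i-(W+1)/2$. A learning rule is any pair of Markov matrices $M^{+},M^{-}$, applied after high and low inputs, for which $M=pM^{+}+qM^{-}$ has a unique equilibrium $\pi$. The synapses are taken to be in equilibrium.

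With synapse $a$ in state $X_a$, a test pattern evokes the response

$$
h=\sum_{a=1}^{n}x^{a}\,(w_{X_a}+\sigma N_a),
$$

where the $N_a$ are independent standard Gaussians. Ref. [7] has $\sigma=0$. Let $P_{\rm l}$ be the distribution of $h$ for the learned pattern of age $t$, and $P_{\rm u}$ that for an unlearned pattern. The information about one pattern, and the information per synapse, are

$$
I(t)=\frac12\sum_{s={\rm l},{\rm u}}\int dP_s\,\log_2\frac{2\,dP_s}{dP_{\rm l}+dP_{\rm u}},
\qquad I_{\rm S}=\frac1n\sum_{t=0}^{\infty}I(t). \tag{1}
$$

The first expression is Eq. (3) of Ref. [7]. As there, each age is scored separately. The capacity $I_{\rm S}^{*}$ is the supremum of $I_{\rm S}$ over learning rules. Our result is the following.

*Let $n\to\infty$ with $W=n^{\alpha+o(1)}$, where $0\le\alpha<\infty$. Let either $W/\sigma=n^{\beta+o(1)}$ with $0<\beta<\infty$, or $\sigma=0$, in which case put $\beta=\infty$. If neither $2\alpha$ nor $2\beta$ is an integer, then*

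$$
I_{\rm S}^{*}\;\longrightarrow\;\frac{\min\{\lfloor2\alpha\rfloor,\ \lfloor2\beta\rfloor+1\}}{8\ln2}. \tag{2}
$$

*The right-hand side bounds $\limsup I_{\rm S}^{*}$ at the integer values as well. For any sequence of rules in which $M$ obeys detailed balance, $\limsup I_{\rm S}\le1/(8\ln2)$.*

Throughout, $n$ is large. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, with $s=2$ if omitted, and $|\cdot|$ for the Euclidean norm. Constants $C$ depend only on $p$, $\alpha$ and the fixed integers $r$ and $R$ below.

We first construct rules that reach Eq. (2). Let $r\ge1$ be an integer with $r<2\alpha$ and $r<2\beta+1$. The synapse will summarize $r$ successive windows of its past and keep each summary in one digit of its weight. Fix a small $\epsilon>0$ and a large integer $K$, and put $\mu=\lceil n/(\epsilon K)\rceil$ and $\tau=K\mu\sim n/\epsilon$. Since $p$ is rational, there is a constant $b>0$ for which both values of $bx$ are integers.

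The state consists of a counter and a register of $rK$ cells. The counter adds up the inputs, ignoring any that would take it outside $[-K\sqrt\mu,K\sqrt\mu]$. After each input a *tick* occurs with probability $1/\mu$. At a tick the counter is multiplied by $K/\sqrt\mu$, rounded to the nearest integer, and pushed into the register. The oldest cell is discarded and the counter is reset to zero. This takes at most $(2bK\sqrt\mu+1)(2K^2+1)^{rK}=O(\sqrt n)$ states.

Let $d_j$ be the sum of the $j$th most recent group of $K$ cells, so that $|d_j|\le K^3$. Let $x_t$ be the input of age $t$. Then

$$
\Big\|K^{-3/2}d_j-\tau^{-1/2}\sum_{(j-1)\tau\le t<j\tau}x_t\Big\|\le CK^{-1/4}. \tag{3}
$$

To see this, let $Z\sqrt\mu$ be the largest absolute partial sum of the inputs between two ticks. Doob's inequality gives $\mathbb EZ^4\le C$. A cell differs from $K/\sqrt\mu$ times the true sum by at most $\frac12+2KZ\,1_{Z>K}\le\frac12+2Z^2$. These errors contribute $CK^{-1/2}$ to Eq. (3). The intervals between ticks are geometric with mean $\mu$, so the ages covered by group $j$ differ from the window in Eq. (3) in a set of mean size at most $C\mu\sqrt K$. This set is independent of the inputs and contributes $CK^{-1/4}$. We choose $K$ to make the right-hand side of Eq. (3) at most $\epsilon/2$.

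To assign weights, put $U=\lceil n^{\gamma}\max(\sqrt n,\sigma)\rceil$ and $B=\lceil n^{1/2+\gamma}\rceil$. By the conditions on $r$, a small enough $\gamma\in(0,1)$ gives $UB^{r-1}=o(W)$. Label the states $\iota=1,2,\dots$, adding $\frac12$ to each label if $W$ is even, and set

$$
w=\iota+U\sum_{j=1}^{r}B^{j-1}d_j. \tag{4}
$$

These are allowed weights, and they are distinct modulo $U$. The rule sends all unused weights to one fixed used state. Its equilibrium is unique, because $rK+1$ consecutive ticks with high inputs lead from every used state to the same state. We absorb $\iota/U=o(1)$ into $d_1$, after which the left-hand side of Eq. (3) is at most $\epsilon$. The response is now

$$
\frac hU=\sum_{j=1}^rB^{j-1}H_j+\nu,\qquad H_j=\sum_a x^a d_j(X_a),\qquad \mathbb E\nu^2=o(n).
$$

Each $H_j$ is a sum of bounded i.i.d. terms. For an unlearned pattern a term has mean zero and variance $\|d_j\|^2$. For the pattern of age $t$ it has mean $\mathbb E[x_td_j]$ and second moment $\|d_j\|^2+\mathbb E[x^3]\,\mathbb E[x_td_j^2]$.

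The $x_t$ are orthonormal. By Bessel's inequality, $|\mathbb E[x_td_j]|$ and $|\mathbb E[x_td_j^2]|$ are therefore at most $n^{(\gamma-1)/2}$ for every $j$, apart from $O(n^{1-\gamma})$ ages which we discard. At the other ages every $H_j/B$ tends to zero in probability, for both kinds of pattern. Since $bH_2,\dots,bH_r$ are integers, successive rounding recovers $H_r,\dots,H_2$ and $H_1+\nu$ from $h$ with probability tending to one.

Bessel's inequality applied to Eq. (3) shows that all but $\epsilon\tau$ ages in window $j$ satisfy
$$|K^{-3/2}\,\mathbb E[x_td_j]-\tau^{-1/2}|\le\sqrt{\epsilon/\tau}.$$
Take any sequence of ages that pass both tests. Along a subsequence, the recovered value of $H_j/(\sqrt n\|d_j\|)$ converges in law to a unit-variance Gaussian. Its mean is zero for an unlearned pattern and $\delta$ for a learned one, where $|\delta/\sqrt\epsilon-1|\le C\sqrt\epsilon$.

Two such Gaussians carry $(1+o(1))\delta^2/(8\ln2)$ bits as $\delta\to0$. Mutual information is lower semicontinuous under convergence in law, and processing cannot increase it. At least $r(1-\epsilon)\tau-o(n)$ ages therefore contribute asymptotically this much. Letting $n\to\infty$ and then $\epsilon\to0$ gives

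$$
\liminf I_{\rm S}^{*}\ge\frac{r}{8\ln2}. \tag{5}
$$

We now turn to the upper bound, for an arbitrary sequence of rules. Such rules need not have digits, so we define a rank that plays the role of their number. We bound the rank by an entropy argument, and then bound the information by the rank.

Let $\xi$ denote either the weight $w_X$ of a synapse or, if $\sigma>0$, the noisy weight $w_X+\sigma N$. The argument applies to both choices. The memory trace of age $t$ is the function $g_t=\mathbb E[x_t\mid\xi]$. Because the input is binary, conditioning on $x_t=x$ multiplies the distribution of $\xi$ by $1+xg_t$. For a square-summable sequence $\omega$ write $\Gamma\omega=\sum_t\omega_tg_t$. Then

$$
\|\Gamma\omega\|\le|\omega|,\qquad\|\Gamma\omega\|_4\le C|\omega|,\qquad\Big\|\sum_tg_t^2\Big\|\le C\ln n. \tag{6}
$$

The first two bounds hold because $\Gamma\omega$ is a conditional expectation of $\sum_t\omega_tx_t$. The third follows from the standard level-one inequality [9]. For $\xi=w_X$, Jensen's inequality and Hoeffding's lemma give

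$$
\pi_i\,e^{\Gamma\omega(w_i)}\le\mathbb E\,e^{\sum_t\omega_tx_t}\le e^{|\omega|^2/(8pq)}.
$$

Optimizing over finitely supported $\omega$ yields $\sum_tg_t(w_i)^2\le\ln(1/\pi_i)/(2pq)$. The probability that $\ln(1/\pi_X)$ exceeds $\ln W+s$ is at most $e^{-s}$, which proves the bound. The noisy case follows by Jensen's inequality.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, with partial sums $S_k$, and put

$$
m=\lfloor n/\ln^4n\rfloor,\qquad\eta=1/\ln^2n.
$$

Let $\mathcal H$ be the Hilbert space of mean-zero, square-integrable functions of $S_m$. Define a map $A$ from $\mathcal H$ to the mean-zero functions of $\xi$, and its adjoint, by

$$
Au=\sqrt m\,\mathbb E[u\mid\xi_1],\qquad A^{*}g=\frac1{\sqrt m}\,\mathbb E\Big[\sum_{a\le m}g(\xi_a)\,\Big|\,S_m\Big].
$$

Both are contractions in $L^2$, and $\|A^{*}g\|_4\le C\|g\|_4$. The *rank* of $\xi$ is the least codimension of a closed subspace $\mathcal H'\subseteq\mathcal H$ on which

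$$
\|Au\|_1\le\eta\|u\|. \tag{7}
$$

It counts the features of a single synapse that can be seen in a sum. The $L^1$ norm discounts features confined to very rare states.

Let $\mathcal E(k)$ be the entropy of $S_k$ in nats, taken as differential entropy in the noisy case. We claim that high rank forces this entropy to grow quickly. *Fix positive integers $R$ and $J$, let $1\le k_0=n^{o(1)}$, and put $k_j=\lfloor m^{1-2^{-j}}\rfloor$ for $1\le j\le J$. Along any sequence on which the rank is at least $R$,*

$$
\mathcal E(k_J)-\mathcal E(k_0)\ge\Big[\frac R2\,(1-2^{-J})-o(1)\Big]\ln n. \tag{8}
$$

That each dimension costs a factor $\sqrt n$ in range is familiar from inverse Littlewood–Offord theory [10, 11], and Ref. [12] relates entropy growth to an arithmetic rank for a fixed distribution. Here the distribution changes with $n$, and the rank is defined by what can be inferred from the sum.

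To prove Eq. (8), choose unit vectors $u_1,\dots,u_R\in\mathcal H$ in turn so that $e_j=Au_j$ satisfies
$$\|e_j\|_1>\eta,\qquad \mathbb E[e_j\operatorname{sgn}e_i]=0\quad\text{for }i<j.$$
This is possible because each choice is subject to fewer than $R$ linear constraints. The matrix $\mathbb E[e_j\operatorname{sgn}e_i]$ is triangular, with entries bounded by one and determinant at least $\eta^R$. Its least singular value is thus at least $\eta^R/R^{R-1}$. With $e=(e_1,\dots,e_R)$ and $\kappa=(\eta/R)^R=n^{-o(1)}$, it follows that

$$
\|\theta\cdot e\|_1\ge\kappa|\theta|\qquad\text{for all }\theta\in\mathbb R^R. \tag{9}
$$

Consider two consecutive scales $k=k_{j-1}$ and $k'=k_j$, and note that $k'^2/m\le2k$. Define

$$
V=\sum_{k<a\le k'}e(\xi_a),\qquad F=\sqrt m\,\mathbb E[(u_1,\dots,u_R)\mid\xi_1,\dots,\xi_{k'}].
$$

The vector $F$ is a function of $S_{k'}$ alone. To compare it with $V$ we use the Hoeffding (Efron–Stein) decomposition, as in Ref. [13] and Lemma 5.1 of Ref. [14]. Each $u_i$ is an orthogonal sum of components indexed by the nonempty subsets of $\{1,\dots,m\}$, and subsets of equal size have components of equal norm. Conditioning keeps the subsets of $\{1,\dots,k'\}$. The singletons contribute $\sum_{a\le k'}e(\xi_a)$ to $F$. Of the subsets of any larger size, a fraction at most $(k'/m)^2$ is kept. Hence

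$$
\mathbb E|F-V|^2\le R\,(k+k'^2/m)\le3Rk.
$$

With $\rho=\sqrt k\,\ln n/\kappa$, the event $|F-V|\le\rho$ therefore has probability $1-o(1)$.

On the other hand, $V$ is spread over many balls of radius $\rho$. Let $\tilde e$ be the difference of two independent copies of $e$. It obeys Eq. (9) by Jensen's inequality, and
$$\mathbb E[\,|\tilde e|\,1_{|\tilde e|>\rho}]\le2R/\rho\le\kappa/2.$$
So $\mathbb E[(\theta\cdot\tilde e)^2\,1_{|\tilde e|\le\rho}]\ge\kappa^2|\theta|^2/4$. For $|\theta|\le1/\rho$ this gives
$$|\mathbb E\exp(i\theta\cdot e)|^2=\mathbb E\cos(\theta\cdot\tilde e)\le1-\kappa^2|\theta|^2/12.$$
Esseen's concentration inequality [15], which is the first inequality below and holds for any random vector in $\mathbb R^R$, then yields

$$
\sup_y\mathbb P(|V-y|\le\rho)\le C\rho^R\int_{|\theta|\le1/\rho}|\mathbb E\exp(i\theta\cdot V)|\,d\theta
\le C\Big[\frac{\rho^2}{\kappa^2(k'-k)}\Big]^{R/2}=\Big(\frac k{k'}\Big)^{R/2}n^{o(1)}.
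$$

If $F$ and $V$ were independent, the event $|F-V|\le\rho$ would have at most this probability. Applying data processing to the indicator of the event, the mutual information between $F$ and $V$ is at least $\frac R2\ln(k'/k)-o(\ln n)$. It is also at most the mutual information between $S_{k'}$ and $(\xi_{k+1},\dots,\xi_{k'})$, which equals $\mathcal E(k')-\mathcal E(k)$. Summing over $j$ proves Eq. (8).

Bounded weights leave only limited room for such growth. For $\xi=w_X$ the sum lies on a unit lattice and has variance at most $kW^2$, so $0\le\mathcal E(k)\le\ln(CW\sqrt k)$. For the noisy weight, $\mathcal E(k)\le\frac12\ln[2\pi e\,k(W^2+\sigma^2)]$ and $\mathcal E(1)\ge\frac12\ln(2\pi e\sigma^2)$. Take $k_0=1$ in Eq. (8) and let $J$ be arbitrarily large. For all large $n$ we obtain

$$
\operatorname{rank}(w_X)\le\lfloor2\alpha\rfloor+1,\qquad\operatorname{rank}(w_X+\sigma N)\le\lfloor2\beta\rfloor+1. \tag{10}
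$$

The first bound improves if the synapse makes real use of many states. Call a state *light* if $\pi_i\le\ln n/\sqrt n$, and let $\lambda$ be the total probability of the light states. Suppose $\lambda\ge1/\ln n$, and take $k_0=\lceil\ln^2n\rceil$. With probability at least $1-1/n$, some summand of $S_{k_0}$ is light. Condition on which summands are light, and on the values of all summands except the first light one. Distinct states have distinct weights, so the remaining entropy is at least $\ln(\lambda\sqrt n/\ln n)$. Thus $\mathcal E(k_0)\ge(\frac12-o(1))\ln n$, and Eq. (8) now gives

$$
\operatorname{rank}(w_X)\le\lfloor2\alpha\rfloor\qquad\text{if }\lambda\ge1/\ln n. \tag{11}
$$

Next we convert rank into information. *If the rank of $\xi$ is at most a fixed integer $R$, then*

$$
I_{\rm S}\le\frac{1}{8\ln2}\min\Big\{R,\ \sum_t\|g_t\|^2\Big\}+o(1). \tag{12}
$$

The first step is to show that the subspace $\mathcal H'$ in Eq. (7) holds a negligible part of all the traces together. The argument is that of the little Grothendieck theorem [16]. Let $v_t$ be the projection of $A^{*}g_t$ onto $\mathcal H'$, and put
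$$\Sigma=\sum_t\|v_t\|^2,\qquad \Phi=\Big[\sum_t(Av_t)^2\Big]^{1/2}.$$
Here $\Sigma$ is finite by Eq. (6), and $\|\Phi\|\le\sqrt\Sigma$. Apply Eq. (7) to a combination of the $v_t$ with independent standard Gaussian coefficients, and average over the coefficients. This gives $\|\Phi\|_1\le C\eta\sqrt\Sigma$. By Hölder's inequality,

$$
\Sigma=\mathbb E\sum_tg_t\,Av_t\le\Big\|\sum_tg_t^2\Big\|^{1/2}\|\Phi\|_{4/3}\le C\big(\ln n\,\|\Phi\|_1\|\Phi\|\big)^{1/2}\le C\sqrt{\eta\Sigma\ln n}.
$$

Hence $\Sigma\le C/\ln n$.

Let $Q$ be the orthogonal projection, in the space of sequences, onto $\Gamma^{*}A(\mathcal H'^{\perp})$. This subspace has dimension at most $R$. With $\mathbf 1_t$ the unit sequence at age $t$, split

$$
A^{*}g_t=y_t+z_t,\qquad y_t=A^{*}\Gamma Q\mathbf 1_t,\qquad z_t=A^{*}\Gamma(1-Q)\mathbf 1_t,
$$

and put $s_t=|Q\mathbf 1_t|$. By the choice of $Q$, the operator $A^{*}\Gamma(1-Q)$ takes its values in $\mathcal H'$. Composing with a projection cannot increase a Hilbert–Schmidt norm. Together with Eq. (6), this gives

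$$
\sum_t\|z_t\|^2\le\Sigma,\quad\ \sum_ts_t^2\le R,\quad\ \|y_t\|_4\le Cs_t,\quad\ \sum_t\|y_t\|^2\le\min\Big\{R,\sum_t\|g_t\|^2\Big\}. \tag{13}
$$

Only $O(n/\ln n)$ ages have $\|g_t\|^2+s_t^2>(\ln^2n)/n$. Each carries at most one bit, so they contribute $o(1)$ to $I_{\rm S}$ and we drop them. At the remaining ages, $\sqrt m\,\|g_t\|$ and $\sqrt m\,s_t$ are at most $1/\ln n$.

We now give the reader more than $h$. Reveal the test pattern, whose distribution is the same whether or not it was learned. Group synapses with equal input into blocks of size $m$, leaving fewer than $2m$ over. Reveal the sum of $\xi$ over each block, and $\xi$ itself for each leftover synapse. The response can be generated from these data, by adding independent noise if $\xi=w_X$. Given the test pattern, the revealed quantities are independent.

For two distributions with likelihood ratio $L$, let $D=\frac12\|\sqrt L-1\|^2$ be their squared Hellinger distance. It is subadditive over independent observations, because $1-D$ is multiplicative. It also bounds the information in Eq. (1), measured in nats. This reduces to the pointwise inequality
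$$\tfrac12[(1+s)\ln(1+s)+(1-s)\ln(1-s)]\le1-\sqrt{1-s^2}\qquad(|s|\le1),$$
which follows by comparing second derivatives.

A leftover synapse has $D\le C\|g_t\|^2$. For a block with input $x$, the likelihood ratio of learned to unlearned is

$$
L=\mathbb E\Big[\prod_{a\le m}\big(1+xg_t(\xi_a)\big)\,\Big|\,S_m\Big]=1+x\sqrt m\,(y_t+z_t)+L'.
$$

The terms of the expanded product are orthogonal, so
$$\|L'\|^2\le(1+x^2\|g_t\|^2)^m-1-mx^2\|g_t\|^2\le(mx^2\|g_t\|^2)^2.$$
For real $y,z$ with $s=y+z\ge-1$ we have

$$
|\sqrt{1+s}-1|\le\tfrac12|s|+\tfrac12\min(s^2,|s|)\le\tfrac12|y|+2y^2+\tfrac32|z|.
$$

Take $y=x\sqrt m\,y_t$, let $z$ be the rest of $L-1$, and use the $L^4$ bound in Eq. (13). The block then has $D\le\frac18mx^2(\|y_t\|+\zeta_t)^2$, where

$$
\zeta_t=C\|z_t\|+C\,\frac{s_t+\|g_t\|}{\ln n},\qquad\sum_t\zeta_t^2\le\frac C{\ln n}.
$$

Summing over blocks and leftovers and averaging over the test pattern gives

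$$
I(t)\ln2\le\frac n8\,(\|y_t\|+\zeta_t)^2+Cm\|g_t\|^2. \tag{14}
$$

The sum over ages, with Eqs. (6) and (13), proves Eq. (12).

Equations (10)–(12) give the upper bound in Eq. (2) when $\lambda\ge1/\ln n$. We next show that rules with $\lambda<1/\ln n$ have $I_{\rm S}\to0$. Take $\xi=w_X$, whose rank is still bounded by Eq. (10). Let $f_1,f_2,\dots$ be the images under $A$ of an orthonormal basis of $\mathcal H'^{\perp}$. Then
$$\|y_t\|\le\sum_j|\mathbb E[g_tf_j]|+\|v_t\|+\|z_t\|.$$
By Eq. (14) and $I(t)\le1$, it suffices to prove that every function $f$ of the state with $\|f\|\le1$ obeys

$$
\frac1n\sum_t\min(1,nc_t^2)\le\frac C{\ln n}+4\lambda,\qquad c_t=\mathbb E[g_tf]. \tag{15}
$$

Let $Tf(i)$ be the expected value of $f$ one step after state $i$. Consider an equilibrium step $X\to X'$ with input $x$, and put $\Delta_t=T^tf(X')-T^{t+1}f(X)$. Since $x$ is independent of $X$,

$$
c_t=\mathbb E[x\Delta_t]=\mathbb E[g_0\,T^tf],\qquad\mathbb E\Delta_t^2=\|T^tf\|^2-\|T^{t+1}f\|^2. \tag{16}
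$$

Split $\mathbb E[x\Delta_t]=c_t'+c_t''$ according to whether or not $X$ is light. The Cauchy–Schwarz inequality and telescoping give $\sum_tc_t'^2\le\lambda$.

For the other part we use a sum of pairwise distances as a potential, an idea taken from the weight lemma for branching programs [17]. Put
$$G_t=\sum_{i,j}\pi_i\pi_j\,|T^tf(i)-T^tf(j)|,$$
so that $0\le G_t\le2$. This average is unchanged if $i$ and $j$ each first take an independent step. By Jensen's inequality, the terms with $i\ne j$ then sum to at least $G_{t+1}$, and the term $i=j$ is at least $\pi_i^2\,\mathbb E[|\Delta_t|\mid X=i]$. Telescoping gives

$$
\sum_t\sum_i\pi_i^2\,\mathbb E[|\Delta_t|\mid X=i]\le2.
$$

States that are not light have $\pi_i\le\pi_i^2\sqrt n/\ln n$, so $\sum_t|c_t''|\le C\sqrt n/\ln n$. Since $\min(1,nc_t^2)\le4nc_t'^2+2\sqrt n\,|c_t''|$, Eq. (15) follows. Together with Eq. (5), this completes the proof of Eq. (2).

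Finally we consider rules with detailed balance. They include every rule that moves the weight by at most one step, such as the band-diagonal and hard-bound rules of Ref. [7]. Again take $\xi=w_X$. Now $T$ is self-adjoint, and Eq. (16) gives $g_t=T^tg_0$ and
$$\mathbb E[g_0f]^2\le\mathbb E[f\,(1-T^2)f]\qquad\text{for every }f.$$
Choose $f=\sum_{t<k}T^{2t}g_0$ and write $s=\sum_{t<k}\|g_t\|^2$. The left-hand side is $s^2$, and the right-hand side is $s-\sum_{k\le t<2k}\|g_t\|^2\le s$. Hence $\sum_t\|g_t\|^2\le1$. Equations (10) and (12) then give $\limsup I_{\rm S}\le1/(8\ln2)$, as claimed.

In summary, for many independent synapses with polynomially many equidistant weights, the exact Shannon capacity is quantized in units of $1/(8\ln2)\approx0.180$ bits per synapse. Without noise, the $r$th unit becomes available at $W=n^{r/2+o(1)}$. The first factor of $\sqrt n$ in $W$ provides the states needed to integrate the input, and each further factor makes room for one more digit. The first plateau is $\pi/2$ times the thresholded value of Ref. [8]. Passing it requires both a rule that breaks detailed balance and $\beta\ge\frac12$, meaning that the total noise $\sigma\sqrt n$ is at most $n^{o(1)}$ times the range of a single synapse. Such precision seems unlikely in a biological neuron, and without it our bound shows that capacity does saturate, for every learning rule and with no Gaussian approximation. The results are asymptotic, and the construction has large constants. The shape of the steps at integer $2\alpha$ or $2\beta$, and sparseness that vanishes with $n$, remain open.

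---

[1] C. C. H. Petersen, R. C. Malenka, R. A. Nicoll, and J. J. Hopfield, Proc. Natl. Acad. Sci. **95**, 4732 (1998).

[2] D. H. O'Connor, G. M. Wittenberg, and S. S.-H. Wang, Proc. Natl. Acad. Sci. **102**, 9679 (2005).

[3] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[4] S. Fusi and L. F. Abbott, Nat. Neurosci. **10**, 485 (2007).

[5] S. Lahiri and S. Ganguli, Adv. Neural Inf. Process. Syst. **26**, 1034 (2013).

[6] M. K. Benna and S. Fusi, Nat. Neurosci. **19**, 1697 (2016).

[7] A. B. Barrett and M. C. W. van Rossum, arXiv:0803.1923 (2008).

[8] M. C. W. van Rossum, M. Shippi, and A. B. Barrett, PLoS Comput. Biol. **8**, e1002836 (2012).

[9] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[10] T. Tao and V. Vu, Ann. Math. **169**, 595 (2009).

[11] H. Nguyen and V. Vu, Adv. Math. **226**, 5298 (2011).

[12] R. Castellano and P. Sekatski, arXiv:2508.05348 (2025).

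[13] A. Dembo, A. Kagan, and L. A. Shepp, Bernoulli **7**, 343 (2001).

[14] O. Johnson, arXiv:1905.11913 (2019).

[15] C. G. Esseen, Z. Wahrsch. Verw. Gebiete **9**, 290 (1968).

[16] G. Pisier, Bull. Amer. Math. Soc. **49**, 237 (2012).

[17] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, SIAM J. Comput. **43**, 973 (2014).
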